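# Exact maximization of expected utility with a knapsack constraint and randomly perturbed payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the smoothed complexity of the problem $\max\{\sum_{i=1}^m \pi_i f(v_i'x) : b'x\le B,\ x\in\{0,1\}^N\}$, where $f$ is a smooth increasing concave utility with risk tolerance at least $\lambda$ and the payoffs lie in $[-1,1]$. The scenarios and the knapsack constraint are arbitrary. Each item receives one independent payoff shift, common to all scenarios, with density at most $\phi$. Let $\kappa=N\phi\sigma^2/\lambda$, where $2\sigma$ is the largest variation of an item's payoff across scenarios. We give a randomized algorithm that solves the perturbed problem exactly with probability at least $1-2^{-N}$. Its expected number of arithmetic operations and evaluations of $f$ is $2^{O(\kappa)}\,m\,\mathrm{poly}(N,\phi)$. Under the randomized gap exponential time hypothesis, the factor $2^{O(\kappa)}$ cannot be improved to $2^{o(\kappa)}$ in the bit model. For exponential utility and a cardinality constraint, best-bound branch-and-bound explores at most $1+2N\exp(12\kappa)$ nodes in expectation.

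*Keywords:* Expected utility, knapsack, smoothed analysis, dynamic programming, mixed integer nonlinear programming.

## 1 Introduction

Suppose that $N$ projects compete for a budget $B$, and that their payoff vector is $v_i\in\mathbb R^N$ with probability $\pi_i$, for $i=1,\dots,m$. An investor with an increasing concave utility $f$ solves

$$\max\Big\{\sum_{i=1}^m\pi_i f(v_i'x) : x\in X\Big\},\qquad X=\{x\in\{0,1\}^N : b'x\le B\}\neq\emptyset. \tag{1}$$

For nonnegative data and $f(0)=0$, submodularity gives a $(1-1/e)$-approximation [22]. Exact methods use branch-and-cut. Ahmed and Atamtürk [2] introduced lifted inequalities for the individual scenarios, Yu and Ahmed [23] strengthened them using the knapsack constraint, and further lifting results appear in [14, 20]. These methods have no polynomial running time guarantee, and the experiments leave open what makes an instance hard. In [2] the risk tolerance dominates, while in [23] it shares this role with $N$ and $m$.

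We study this question when the mean payoff of each project is subject to a random error. Our assumptions are as follows.

* **(A1)** The function $f$ is twice continuously differentiable on $\mathbb R$, with $f'>0$ and $0\le -f''/f'\le 1/\lambda$.
* **(A2)** We have $v_i=\bar v_i+c\in[-1,1]^N$, where $c_1,\dots,c_N$ are independent with densities at most $\phi$, and $\phi\ge1$. The data $f,\bar v_i,\pi,b,B$ are fixed before $c$ is drawn.

A utility given only on $[-N,N]$ can be extended by holding $-f''/f'$ constant on each side of this interval. Define

$$\sigma=\tfrac12\max_{i,k,j}|v_{ij}-v_{kj}|\le 1,\qquad \kappa=N\phi\sigma^2/\lambda .$$

An algorithm receives the perturbed instance together with $\lambda$ and $\phi$. Unless stated otherwise, we charge unit time for an arithmetic operation, a comparison, a random choice and an evaluation of $f$.

For linear $f$, Beier and Vöcking [5] showed that (1) can be solved in expected polynomial time. Their argument relies on dominance between partial solutions, which fails for a nonseparable objective. One can instead treat the scenarios as $m$ objectives. The smoothed bounds on the number of Pareto optima [7, 17] are then polynomial only for fixed $m$, and they perturb the scenarios independently. Average-case bounds for branch-and-bound [9] and for dual decomposition [10] concern linear objectives and random constraints. We know of no earlier exact algorithm for (1) with polynomial expected time for a nonlinear utility and an unbounded number of arbitrary scenarios.

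We prove three results under (A1) and (A2). The main one, Theorem 8, is a randomized algorithm that solves (1) exactly, with error probability at most $2^{-N}$ on every instance, in expected time

$$2^{O(\kappa)}\,m\,\mathrm{poly}(N,\phi).$$

For example, logarithmic utility with initial wealth $2N$ has $\kappa\le\phi$. For fixed $\phi$ this problem is therefore solvable in expected polynomial time, however the projects are correlated, although the risk premium can be of the same order as the mean payoff. Theorem 9 shows that the exponential dependence on $\kappa$ is necessary under the randomized gap exponential time hypothesis. Proposition 10 shows that ordinary branch-and-bound has the same dependence on $\kappa$ for exponential utility and a cardinality constraint.

The main ingredient is a knapsack dynamic program that reads the items in random order and scores partial solutions by a perspective of the objective. Its error is nearly linear, rather than quadratic, in the distance from a reference point to the optimum. Since near-optimal solutions are few, this lets us shrink that distance repeatedly.

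Several of the tools have earlier sources. The counting lemmas use the conditioning argument behind the isolation lemma [6, 18], together with Ekeland's principle [12]. Indexing states by rounded objective values is due to Ibarra and Kim [13]. Random orders were used for dense maximum cut in [16] and for online convex programming in [1]. Enumeration on a random sample goes back to [4].

## 2 Near-optimal solutions

Let $[N]=\{1,\dots,N\}$, let $e^j$ be the $j$-th unit vector, and let $\|\cdot\|$ be the $\ell_1$-norm. For $R\subseteq[N]$, the vector $d_R$ equals $d$ on $R$ and is zero elsewhere.

### 2.1 A normalized problem

In Section 3.4 we reduce (1) to problems involving a function $F:\mathbb R^N\to\mathbb R$ with the following properties. Here $K\ge1$ is an integer and $L\ge 1$.

* **(F1)** $F$ is concave and twice continuously differentiable, and $\partial_{jj}F\ge-1$ for all $j$.
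* **(F2)** $|F(y)|\le L(1+\|y\|)$, and an oracle decides whether $F(y)\ge\gamma$ for given $y$ and $\gamma$.
* **(F3)** $F(y)=c'y+\psi(y)$, where $\psi$ is fixed and the $c_j$ are independent with densities at most $K/N$.

Let $F^*=\max_{x\in X}F(x)$. The *level problem* is to list all $x\in X$ with $F(x)\ge0$, under the promise that $F^*\le1$.

By (F1), the matrix $-\nabla^2F$ is positive semidefinite with diagonal at most one, so its entries lie in $[-1,1]$. Taylor's formula then gives, for random vectors $y$ and $w$ with finitely many values,

$$\mathbb E[w\mid y]=0\quad\Longrightarrow\quad \mathbb EF(y+w)\ge \mathbb EF(y)-\tfrac12\mathbb E\|w\|^2. \tag{2}$$

For a random variable $W\ge0$, write

$$\langle W\rangle=\big(\mathbb E[W^6\,\mathbf 1\{F^*\le1\}]\big)^{1/6}.$$

By Hölder's inequality, $\mathbb E[W_1\cdots W_k\mathbf 1\{F^*\le1\}]\le\langle W_1\rangle\cdots\langle W_k\rangle$ for $k\le6$.

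### 2.2 Counting solutions

Nothing in this subsection uses concavity or the form of $X$. An *instance* consists of any nonempty $X\subseteq\{0,1\}^N$ and any fixed $\psi:X\to\mathbb R$, with $F(x)=c'x+\psi(x)$.

**Lemma 1.** *Suppose that the $c_j$ are independent with densities at most $\rho$. For $T>0$ let $Z_T=\sum_{x\in X}\exp((F(x)-F^*)/T)$. Then for every integer $q\ge1$,*

$$\mathbb EZ_T^q\le(1+2^{q+1}\rho T)^N.$$

*Proof.* We use induction on $N$, the case $N=0$ being trivial. Let $\beta$ be the bound for $N-1$ variables, and let $X^a=\{x\in X:x_N=a\}$ for $a=0,1$. If one of these sets is empty, we are done. Otherwise let $Z^a$ be the corresponding sum for $X^a$, normalized by the optimum over $X^a$. It does not depend on $c_N$, and $\mathbb E(Z^a)^q\le\beta$.

Put $\gamma=\max_{X^1}F-\max_{X^0}F$. Let $Z^+$ be the sum for the better of the two sets and $Z^-$ the other sum. Then $Z_T=Z^++\exp(-|\gamma|/T)Z^-$, and convexity of the $q$-th power gives

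$$Z_T^q\le (Z^+)^q+\exp(-|\gamma|/T)\,(Z^0+Z^1)^q .$$

Fix $c_N$ and eliminate $x_N$ by maximizing over it. This gives an instance in $N-1$ variables whose sum is at least $Z^+$. Hence $\mathbb E(Z^+)^q\le\beta$.

Given $c_1,\dots,c_{N-1}$, the variable $\gamma$ is a translate of $c_N$, so $\exp(-|\gamma|/T)$ has conditional mean at most $2\rho T$. Finally, $\mathbb E(Z^0+Z^1)^q\le2^q\beta$. □

For $\Lambda\ge0$, let $M_R(\Lambda)$ be the number of distinct vectors $x_R$ with $x\in X$ and $F(x)\ge-\Lambda$.

**Corollary 2.** *Assume (F3). Let $R$ contain each index with probability $\tau\in(0,1]$, independently of the other indices and of $c$. Then*

$$\langle M_R(\Lambda)\rangle\le\exp\big(10\sqrt{\tau K(\Lambda+1)}\big).$$

*Proof.* Fix $R$ and the $c_j$ with $j\notin R$, and eliminate the variables outside $R$ by maximizing over them. If $F^*\le1$, then $M_R(\Lambda)\le\exp((\Lambda+1)/T)Z_T$, where $Z_T$ refers to the reduced instance. Apply Lemma 1 with $q=6$ and average over $R$ to get

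$$\langle M_R(\Lambda)\rangle^6\le\exp\big(6(\Lambda+1)/T+128\,\tau KT\big).$$

Take $T=\frac15\sqrt{(\Lambda+1)/(\tau K)}$. □

Call $x\in X$ *stable* if $F(y)\le F(x)+\|x-y\|$ for all $y\in X$. Let $S\ge 1$ be the number of stable points.

**Lemma 3.** *Under (F3), we have $\langle S\rangle\le\exp(64K)$. Moreover, if $F^*\le1$, then any set of points of $X$ with values at least $-\Lambda$ and pairwise distances greater than $2(\Lambda+1)$ has at most $S$ elements.*

*Proof.* Call $x$ *$k$-stable* if $F(y)\le F(x)+\sum_{j\le k}|x_j-y_j|$ for all $y\in X$, and let $S_k$ count these points. We prove by induction on $k$ that every instance satisfies

$$\mathbb ES_k^6\le\beta_k:=(1+384K/N)^k .$$

The optimum is almost surely unique, so $S_0=1$.

Fix all coefficients except $c_k=t$. Let $A^a(t)$ count the $(k-1)$-stable points with $x_k=a$. Then $A^1$ is nondecreasing, $A^0$ is nonincreasing, and

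$$S_{k-1}=A^0(t)+A^1(t),\qquad S_k=A^0(t-1)+A^1(t+1).$$

Let $\bar A^a$ count the $(k-1)$-stable points of the instance restricted to $x_k=a$, with $\bar A^a=0$ if there is no such point. This number does not depend on $t$ and bounds $A^a(t)$. Put $\bar A=\bar A^0+\bar A^1$. By monotonicity,

$$\int_{\mathbb R}(S_k-S_{k-1})\,dt\le\bar A,\qquad 0\le S_k^6-S_{k-1}^6\le6\bar A^5(S_k-S_{k-1}).$$

Since $\mathbb E\bar A^6\le64\beta_{k-1}$, we obtain $\mathbb ES_k^6\le\beta_{k-1}+6(K/N)\cdot64\beta_{k-1}=\beta_k$. The case $k=N$ gives the first claim.

For the second claim, let $w\in X$ have value at least $-\Lambda$, and let $x$ maximize $F(x)-\|x-w\|$ over $X$. The triangle inequality shows that $x$ is stable. Also $\|x-w\|\le F(x)-F(w)\le\Lambda+1$. Thus different points of the given set yield different stable points. □

## 3 An exact algorithm

### 3.1 Dynamic programming in random order

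In this subsection $F$ is fixed and (F3) is not used. We may therefore assume that $N$ is even, by adding a dummy coordinate fixed at zero.

A *region* with center $z\in\{0,1\}^N$ and radius $D\ge1$ is a set

$$Y=\{x\in X: D^-\le\|x-z\|\le D,\ x\text{ has prescribed values on a given set of coordinates}\}.$$

It is a *ball* if $D^-=0$ and nothing is prescribed. Let $G(u)=F(z+u)$. For $R\subseteq[N]$, $0<\tau\le1/2$ and $d=x-z$, define

$$J(x,R,\tau)=G(d)-\tau\,G\Big(\frac{d_R}{\tau}\Big)-(1-\tau)\,G\Big(\frac{d-d_R}{1-\tau}\Big).$$

This is nonnegative by concavity.

Suppose that all coordinates in $R$ are prescribed in $Y$, so that $p=(x-z)_R$ is known. For $0\le k\le N/2$, put

$$\delta=\frac{1-\tau}{N},\qquad \omega_k=\frac\tau2+k\delta,\qquad \Phi_k(u)=\omega_k\,G\Big(\frac{p/2+u}{\omega_k}\Big).$$

**Algorithm 1:** Sweep$(Y,R,\tau)$

1. Order $[N]$ uniformly at random, and cut the order into two halves $H_1,H_2$.
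2. For each half $(j_1,\dots,j_{N/2})$ separately, set $U_0=\{0\}$ and do the following for $k=1,\dots,N/2$.
   * If $j_k\in R$, the candidates are the elements of $U_{k-1}$. Otherwise they are the vectors $u+(a-z_{j_k})e^{j_k}$, where $u\in U_{k-1}$ and $a\in\{0,1\}$ is compatible with the prescribed values.
   * Classify the candidates $u$ by the pair $(\|u\|,\lfloor N\Phi_k(u)\rfloor)$. Let $U_k$ contain a minimizer of $b'u$ from each class, with ties broken lexicographically.
3. Return the halves and all points $z+p+u^1+u^2$ that lie in $Y$, where $u^a$ ranges over the final list for $H_a$.

By (F2), $|\Phi_k(u)|\le L(1+2N)$. Hence there are $O(N^3L)$ classes, and the class of a candidate can be found by bisection. A sweep takes $\mathrm{poly}(N,L)$ time.

Given $x$, a returned point $y$ and $a\in\{1,2\}$, the *hybrid* $y^a$ is the point equal to $x$ on $H_a$ and to $y$ elsewhere.

**Lemma 4.** *Assume (F1) and $F^*\le1$, and let $x\in Y$. Put*

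$$\eta=1-F(x)+J(x,R,\tau)+D\big(17+8\ln(1/\tau)\big).$$

*With probability at least $1/2$, Algorithm 1 returns a point $y$ such that $y,y^1,y^2$ all lie in $Y$ and have values at least $-6\eta$.*

*Proof.* Let $s=x-z-p$ and consider one half. Put $\xi_k=s_{j_k}e^{j_k}$ and $\hat u_k=\xi_1+\dots+\xi_k$. Starting from $u_0=0$, let $u_k$ be the vector retained in the class of $u_{k-1}+\xi_k$. By induction,

$$\|u_k\|=\|\hat u_k\|,\qquad b'u_k\le b'\hat u_k. \tag{3}$$

Let $(w_k)$ be either of the sequences $(u_k)$ and $(\hat u_k)$. In both cases $w_k$ is determined by $j_1,\dots,j_k$, and

$$\Phi_{k+1}(w_{k+1})\ge\Phi_{k+1}(w_k+\xi_{k+1})-1/N. \tag{4}$$

Given $j_1,\dots,j_k$, the vector $\xi_{k+1}$ has mean $\mu_k=(s-\hat u_k)/(N-k)$. Its norm is one with probability $\|\mu_k\|$ and zero otherwise. Since $\mathbb E\|\mu_k\|=\|s\|/N$,

$$\mathbb E\|\xi_{k+1}-\mu_k\|^2\le\mathbb E\big(\|\mu_k\|+3\|\mu_k\|^2\big)\le4D/N. \tag{5}$$

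The sequence $\mu_k$ is a martingale with increments $(\mu_k-\xi_{k+1})/(N-k-1)$. For $k<N/2$ we have $\delta(N-k-1)\ge1/4$. So by (2) and (5), each step lowers $\mathbb EG(\mu_k/\delta)$ by at most $32D/N$, and

$$\mathbb EG(\mu_k/\delta)\ge G\big(s/(1-\tau)\big)-16D\qquad(0\le k\le N/2). \tag{6}$$

Concavity of $G$ gives $\Phi_{k+1}(w_k+\mu_k)\ge\Phi_k(w_k)+\delta G(\mu_k/\delta)$. Combining this with (2), (4) and (5), we get

$$\mathbb E\Phi_{k+1}(w_{k+1})\ge\mathbb E\Phi_k(w_k)+\delta\,\mathbb EG(\mu_k/\delta)-\frac{2D}{N\omega_{k+1}}-\frac1N .$$

We sum over $k$, using (6) and

$$\sum_{k=1}^{N/2}\frac1{N\omega_k}\le2\sum_{k=1}^{N/2}\frac{\delta}{\omega_k}\le2\ln(1/\tau).$$

The result is

$$\mathbb E\Phi_{N/2}(w_{N/2})\ge\tfrac12\big(F(x)-J(x,R,\tau)\big)-8D-4D\ln(1/\tau)-\tfrac12\ge\tfrac12(1-\eta).$$

Now choose either sequence in each half, and let $w^1,w^2$ be their last terms. By (3), the point $z+p+w^1+w^2$ lies in $Y$. Since $\omega_{N/2}=1/2$, concavity gives

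$$F(z+p+w^1+w^2)\ge\Phi_{N/2}(w^1)+\Phi_{N/2}(w^2).$$

Choosing $(u_k)$ in both halves gives a returned point $y$, and the two mixed choices give its hybrids. For each of these three points, $1-F$ is nonnegative and has mean at most $\eta$. Markov's inequality, applied to the sum of the three, finishes the proof. □

### 3.2 Searching a region

The loss in Lemma 4 decreases as $\tau$ grows, but then more coordinates of $x$ must be known. We find them by branching, and use the coordinates already fixed to sharpen the pruning test.

Let $Y$ be a region of radius $D$, let $\Delta\ge0$, and let $t\ge0$ be an integer. Define

$$\Lambda_l=6\Delta+160\,l^2D,\qquad I=1+\max\{t,\lceil\log_2N\rceil\}.$$

For a partial assignment $\alpha$, let $Y_\alpha$ be $Y$ with the values of $\alpha$ also prescribed. Assignments that contradict the values already prescribed are discarded.

**Algorithm 2:** Search$(Y,\Delta,t)$

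Make $12N$ independent passes of the following steps, and return all their outputs.

1. Set $R_0=[N]$. For $l=1,\dots,I$, form $R_l$ by keeping each element of $R_{l-1}$ independently with probability $1/2$. Start with the list of all assignments to $R_I$.
2. For $l=I,I-1,\dots,t+1$, and for each $j\in R_{l-1}\setminus R_l$ in turn, replace every listed assignment by its two extensions to $j$. For each extension $\alpha$, run Sweep$(Y_\alpha,R_l,2^{-l})$ independently $N+2$ times. Keep $\alpha$ only if some returned point has value at least $-\Lambda_l$.
3. If $t=0$, output the listed points that lie in $Y$ and have value at least $-\Delta$. If $t\ge1$, run Sweep$(Y_\alpha,R_t,2^{-t})$ independently $N+2$ times for each listed $\alpha$. Output each returned point of value at least $-\Lambda_t$, together with its halves.

**Proposition 5.** *Assume (F1)–(F3).*

1. *Fix $c$ with $F^*\le1$, and fix $x\in Y$ with $F(x)\ge-\Delta$. The following holds with probability at least $1-2^{-7N}$. If $t=0$, then $x$ is output. If $t\ge1$, then some output $y$ has both hybrids in $Y$, with values at least $-\Lambda_t$.*
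2. *Given $c$, the expected running time is at most $W(D,\Delta,t)\,\mathrm{poly}(N,L,t)$. Here $W(D,\Delta,t)$ is a function of $c$ that does not otherwise depend on $Y$, is nondecreasing in $D$ and $\Delta$, and satisfies*

$$\langle W(D,\Delta,t)\rangle\le(I+2)\exp\Big(O\Big(\sqrt{2^{-t}K\big(\Delta+(t+1)^2D\big)}\Big)\Big). \tag{7}$$

*Proof.* Let $d=x-z$ and $\tau=2^{-l}$ with $l\ge1$. The vector $d_{R_l}/\tau-d$ has independent coordinates of mean zero. At most $D$ of them are nonzero, and each of those has second moment $(1-\tau)/\tau$. Applying (2) one coordinate at a time gives

$$\tau\,\mathbb EG(d_{R_l}/\tau)\ge\tau G(d)-(1-\tau)D/2.$$

The same argument for the complement of $R_l$ loses at most $\tau D/2$. Hence $\mathbb EJ(x,R_l,2^{-l})\le D/2$. By Markov's inequality, the bounds $J(x,R_l,2^{-l})\le2l^2D$ hold for all $l$, except with probability $\sum_l1/(4l^2)<5/12$.

When they hold, the quantity $\eta$ of Lemma 4 at level $l$ is at most $\Delta+26l^2D$, so $6\eta\le\Lambda_l$. At most $N+1$ batches of sweeps involve assignments consistent with $x$. The probability that one of these batches fails is at most $(N+1)2^{-N-2}\le1/4$. A pass therefore succeeds with probability at least $1/3$. Part 1 follows from $(2/3)^{12N}\le2^{-7N}$.

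An assignment kept at level $l$ is the restriction, to a subset of $R_{l-1}$, of a feasible point of value at least $-\Lambda_l$. Thus the list then has at most $M_{R_{l-1}}(\Lambda_l)$ elements. The initial list has expected size $(1+2^{-I})^N\le2$. We may take

$$W(D,\Delta,t)=2+\sum_{l=t+1}^I\mathbb E\big[M_{R_{l-1}}(\Lambda_l)\mid c\big].$$

The bound (7) follows from Corollary 2, the inequalities of Jensen and Minkowski, and the estimate $2^{-l}l^2=O(2^{-t}(t+1)^2)$ for $l>t$. □

### 3.3 Solving the level problem

We maintain a list of centers whose balls cover all feasible points of nonnegative value, and we halve the radius in each round. For an integer $g\ge1$, put

$$D_g=K2^g,\qquad r_g=K2^{\lceil2g/3\rceil},\qquad A_g=640g^2D_g,\qquad E_g=1280g^2r_g .$$

Let $g_0$ be a sufficiently large absolute constant. One requirement is that

$$4r_g+2(E_g+1)\le D_{g-1}\qquad\text{for all }g>g_0. \tag{8}$$

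The only other requirement appears at the end of the next proof.

**Algorithm 3:** The level problem

1. Let $\mathcal C=\{0\}$, and let $g$ be the least integer with $g\ge g_0$ and $D_g\ge N$.
2. While $g>g_0$, do the following.
   * (a) For each $z\in\mathcal C$, call Search$(Y,0,2g)$, where $Y$ is the ball of radius $D_g$ about $z$.
   * (b) For each output $y$ of (a) and each of its two halves $H$, call Search$(Y,A_g,2g)$ with
   $$Y=\{x\in X: r_g\le\|x-y\|\le2D_g,\ x_j=y_j\text{ for }j\notin H\}.$$
   If any of these calls has an output, go to Step 3.
   * (c) For each output $y$ of (a), call Search$(Y,0,2g)$, where $Y$ is the ball of radius $2r_g$ about $y$.
   * (d) Replace $\mathcal C$ by a maximal subset of the points output in (c) with pairwise distances greater than $2(E_g+1)$. Decrease $g$ by one.
3. For each $z\in\mathcal C$, call Search$(Y,0,0)$, where $Y$ is the ball of radius $D_g$ about $z$. Return all outputs.

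By the definition of $\Lambda_{2g}$, the outputs of (a), (b) and (c) have values at least $-A_g$, $-8A_g$ and $-E_g$, respectively.

**Theorem 6.** *Assume (F1)–(F3). Algorithm 3 returns only points $x\in X$ with $F(x)\ge0$. For every $c$ with $F^*\le1$, it returns all of them with probability at least $1-2^{-N}$. Its running time $\mathcal T$ satisfies*

$$\mathbb E\big[\mathcal T\,\mathbf 1\{F^*\le1\}\big]\le2^{O(K)}\,\mathrm{poly}(N,L).$$

*Proof.* The first claim follows from Step 3 of Algorithm 2. From now on, assume $F^*\le1$.

*Correctness.* Fix $x\in X$ with $F(x)\ge0$. We show that $x$ stays within distance $D_g$ of $\mathcal C$, provided that the calls used below succeed in the sense of Proposition 5. This is true initially.

Suppose that $\|x-z\|\le D_g$ with $z\in\mathcal C$. Step (a) outputs a point $y$ whose hybrids $y^1,y^2$ lie in the ball about $z$ and have values at least $-A_g$. Each $y^a$ agrees with $y$ outside $H_a$ and is within distance $2D_g$ of $y$.

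If $\|y^a-y\|\ge r_g$ for some $a$, then (b) has an output. Whenever (b) has an output, we go to Step 3 with $\mathcal C$ and $g$ unchanged. In the remaining case,

$$\|x-y\|=\|y^1-y\|+\|y^2-y\|<2r_g .$$

Then (c) outputs a point within distance $4r_g$ of $x$. By (8), the new list has a point within distance $D_{g-1}$ of $x$.

It follows that Step 3 returns $x$. There are at most $N$ rounds, so the argument uses at most $4N+1$ calls, each with fresh random choices. A union bound over $x$ gives a failure probability of at most $2^N(4N+1)2^{-7N}\le2^{-N}$.

*Time in Step 2.* We suppress factors polynomial in $N$ and $L$. By Lemma 3, $|\mathcal C|\le S$ at all times. Put $W_g=W(2D_g,A_g,2g)$. Given $c$, this bounds the expected time of every call in round $g$, and hence also its expected numbers of sweeps and outputs. Since $2^{-2g}Kg^2D_g=O(K^2)$, inequality (7) gives $\langle W_g\rangle\le2^{O(K)}$.

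Given $c$, step (a) takes expected time $SW_g$, and steps (b) and (c) take $SW_g^2$. A greedy implementation of (d) takes $S^2W_g^2$. By Hölder's inequality and Lemma 3, each round contributes $2^{O(K)}$.

*Time in Step 3.* Put $V_g=W(D_g,0,0)$. By (7), $\langle V_g\rangle\le\exp(O(K2^{g/2}))$. Given $c$ and the history, Step 3 takes expected time $SV_g$. If $g=g_0$, this contributes $2^{O(K)}$. It remains to account for an early exit from a round $g>g_0$.

Let $M_g=M_{[N]}(8A_g)$. By Corollary 2, $\langle M_g\rangle\le\exp(O(Kg2^{g/2}))$. Call a pair of halves *bad* if there are two feasible points of value at least $-8A_g$, at distance at least $r_g$, that differ only within one half. An early exit implies that some sweep in (a) drew a bad pair.

A fixed set of at least $r_g$ coordinates lies in a specified random half with probability at most $2^{-r_g}$. There are at most $M_g^2/2$ pairs of points and two halves. So, given $c$ and the history, each sweep draws a bad pair with probability at most $M_g^22^{-r_g}$. Summing over the sweeps in (a), an early exit has probability at most $SW_gM_g^22^{-r_g}$ given $c$. Its contribution to the expected time is therefore at most

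$$2^{-r_g}\langle S\rangle^2\langle W_g\rangle\langle V_g\rangle\langle M_g\rangle^2\le\exp\Big(O\big(Kg2^{g/2}\big)-K2^{2g/3}\ln2\Big).$$

The implied constant is absolute. For large enough $g_0$, the right-hand side is at most one for all $g>g_0$. □

### 3.4 Maximizing expected utility

Assume (A1) and (A2), and set

$$K=\lfloor\kappa\rfloor+1,\qquad h=\frac{K}{N\phi}>\frac{\sigma^2}{\lambda},\qquad \varepsilon=\frac{\min\{1,h\}}{9N^2}.$$

These numbers do not depend on $c$. For $\theta\in\mathbb R$ and $y\in\mathbb R^N$, define $\Gamma_\theta(y)$ by

$$\sum_i\pi_if\big(v_i'y-\Gamma_\theta(y)\big)=f(\theta).$$

Since $f$ is continuous and strictly increasing, there is a unique solution, and

$$\min_iv_i'y\le\Gamma_\theta(y)+\theta\le\max_iv_i'y. \tag{9}$$

Note that $\Gamma_\theta(x)\ge0$ exactly when the expected utility of $x$ is at least $f(\theta)$.

**Lemma 7.** *For $|\theta|\le N+1$, the function $F_\theta=\Gamma_\theta/h$ satisfies (F1)–(F3) with $L=N(N+1)\phi$, and an oracle call takes $O(mN)$ time. Moreover, $F_{\theta-\varepsilon}(x)\le F_\theta(x)+1$ for all binary $x$.*

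*Proof.* Put $w_i=v_i'y-\Gamma_\theta(y)$ and $Q=\sum_i\pi_if'(w_i)$. Implicit differentiation gives

$$\nabla\Gamma_\theta=\frac1Q\sum_i\pi_if'(w_i)v_i,\qquad \nabla^2\Gamma_\theta=\frac1Q\sum_i\pi_if''(w_i)(v_i-\nabla\Gamma_\theta)(v_i-\nabla\Gamma_\theta)'.$$

Thus $\Gamma_\theta$ is concave. By (A1), $-\partial_{jj}\Gamma_\theta$ is at most $1/\lambda$ times the variance of $v_{ij}$ under the probabilities $\pi_if'(w_i)/Q$. This variance is at most $\sigma^2$, which proves (F1).

Property (F2) follows from (9), since $F_\theta(y)\ge\gamma$ if and only if $\sum_i\pi_if(v_i'y-h\gamma)\ge f(\theta)$. The function $\Gamma_\theta(y)-c'y$ does not depend on $c$, and $c_j/h$ has density at most $\phi h=K/N$. This proves (F3).

Now let $y=x$ be binary, so that the $w_i$ lie in an interval of length $2N\sigma$. If $\sigma\le h/(4N)$, then (9) gives $\Gamma_{\theta-\varepsilon}(x)-\Gamma_\theta(x)\le\varepsilon+h/2\le h$.

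Otherwise $\sigma/\lambda\le h/\sigma\le4N$. Assumption (A1) implies $f'(\theta)\le f'(w_i)+(f(w_i)-f(\theta))_+/\lambda$. The numbers $f(w_i)$ have mean $f(\theta)$, and $\theta\le\max_iw_i$. Hence, by concavity,

$$\sum_i\pi_i\big(f(w_i)-f(\theta)\big)_+=\sum_i\pi_i\big(f(\theta)-f(w_i)\big)_+\le2N\sigma Q .$$

So $|\partial\Gamma_\theta(x)/\partial\theta|=f'(\theta)/Q\le1+2N\sigma/\lambda\le9N^2$ for every $\theta$, and the last claim follows. □

**Theorem 8.** *Under (A1) and (A2), there is a randomized algorithm for (1) with the following properties. For every realization of $c$, it returns an optimal solution with probability at least $1-2^{-N}$. Its expected running time, over $c$ and its own random choices, is $2^{O(\kappa)}\,m\,\mathrm{poly}(N,\phi)$.*

*Proof.* Run Algorithm 3 on $F_\theta$ for $\theta=N,N-\varepsilon,N-2\varepsilon,\dots$, going no further than the first value that is at most $-N$. Stop at the first nonempty list, and return its best element. Run exhaustive search in parallel, and stop as soon as either procedure has an answer.

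Let $\theta^*$ be the first of these levels with $F^*_\theta\ge0$. We have $F_N^*\le0$. By Lemma 7, the promise $F_\theta^*\le1$ therefore holds at every level down to $\theta^*$. All lists before $\theta^*$ are empty. With probability at least $1-2^{-N}$, the list at $\theta^*$ is complete, and then it contains an optimal solution.

There are $\mathrm{poly}(N,\phi)$ possible levels, and they do not depend on $c$. Summing the bound of Theorem 6 over them bounds the expected work through level $\theta^*$. Further work occurs with probability at most $2^{-N}$, and the exhaustive search limits it to $2^Nm\,\mathrm{poly}(N)$. □

*Remark.* The set $X$ may also include a fixed number of linear constraints with integer coefficients of magnitude $\mathrm{poly}(N)$. It suffices to add their partial sums to the classes in Algorithm 1.

*Remark.* For $f(t)=-\exp(-t/\lambda)$ we have $\Gamma_\theta=\Gamma_0-\theta$, where

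$$\Gamma_0(y)=-\lambda\ln\sum_i\pi_i\exp(-v_i'y/\lambda). \tag{10}$$

If the unperturbed data are rational, Theorem 8 then also holds in the *bit model*. In this model the digits of $c$ are read on demand, and the polynomial includes the input length. Indeed, every test involving $c$ compares $\Gamma_0(y)$ with a rational number or with $\Gamma_0(\tilde y)$. The arguments come from a fixed set of rationals of polynomial length, and each difference that depends on $c$ has density at most $2^{\mathrm{poly}}$. By a union bound, the probability that some test needs more than $\mathrm{poly}+s$ digits is at most $2^{-N-s}$. The exhaustive search caps the number of tests at $2^N\mathrm{poly}$, so these events add only polynomial expected time.

## 4 Exponential utility

In this section $f(t)=-\exp(-t/\lambda)$, as in the experiments of [2, 23]. Solving (1) is then equivalent to maximizing the function $\Gamma_0$ in (10).

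### 4.1 A matching lower bound

The randomized gap exponential time hypothesis [11, 15] asserts that there is a constant $\epsilon_0>0$ with the following property. Distinguishing satisfiable 3-CNF formulas with $n$ clauses from those in which every assignment violates at least $\epsilon_0n$ clauses takes randomized time $2^{\Omega(n)}$.

By the linear-size reductions in [3, 19], it implies that there are rational constants $d\ge1$ and $\epsilon\in(0,1]$ for which the following task takes randomized time $2^{\Omega(N)}$: given an $N$-vertex multigraph of maximum degree at most $d$, find a cut within $\epsilon N$ of the maximum.

**Theorem 9.** *Assume the randomized gap exponential time hypothesis. No algorithm in the bit model solves (1) under (A1) and (A2), with probability at least $2/3$, in expected time $2^{o(\kappa)}$ times a polynomial in $\phi$ and the input length. This holds even for exponential utility and $X=\{0,1\}^N$.*

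*Proof.* Take a multigraph as above. Choose a Hadamard matrix of order $m=O(N)$ whose first column is all ones, and assign a different nonconstant column $\chi_a$ to each edge $a$. Under $\pi_i=1/m$, these columns have mean zero and are orthonormal. Put

$$\lambda=N^3,\qquad \alpha=\frac1{8d^2\lambda},\qquad \zeta_{ij}=\frac1{2d}\sum_{a\ni j}\chi_a(i),\qquad v_{ij}=\zeta_{ij}+2\alpha\deg(j)+c_j ,$$

where the $c_j$ are independent and uniform on $[0,\epsilon\alpha/2]$. Then $|v_{ij}|\le1$, $\sigma\le1/2$ and $\phi=2/(\epsilon\alpha)=O(N^3)$. In particular, $\kappa\le4d^2N/\epsilon$.

For binary $x$, the variable $\zeta_i'x$ has mean zero and magnitude at most $N/2$. Its second moment is $(4d^2)^{-1}\sum_{\{j,k\}}(x_j+x_k)^2$, where the sum runs over the edges. Expanding (10) gives

$$\Gamma_0(x)=c'x+\alpha\sum_{\{j,k\}}\big(2(x_j+x_k)-(x_j+x_k)^2\big)+O(N^3/\lambda^2).$$

The sum is the size of the cut defined by $x$. The error term is $O(\alpha)$, and $0\le c'x\le\epsilon\alpha N/2$. So for every $c$, an optimal $x$ defines a cut within $\epsilon N/2+O(1)$ of the maximum.

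Suppose that an algorithm as in the statement exists. Generate the digits of $c$ as it asks for them, and stop it after six times its expected time bound. This finds such a cut with probability at least $1/2$ in time $2^{o(N)}$. Taking the better of two runs contradicts the hypothesis. □

### 4.2 Branch-and-bound with a cardinality constraint

Consider branch-and-bound on the continuous relaxation of (1), possibly strengthened by valid inequalities. It may branch on any fractional variable, and it always selects a node with the best bound. It then branches only on nodes whose bound is at least the optimal value (see [9]).

**Proposition 10.** *Assume (A2), let the utility be exponential, and let $X=\{x\in\{0,1\}^N:\sum_jx_j\le k\}$ for an integer $k\ge0$. Then the expected number of nodes is at most $1+2N\exp(12\kappa)$.*

*Proof.* Take any $h>\sigma^2/\lambda$ and put $F=\Gamma_0/h$, which satisfies (F1). Consider a node on which the method branches. Let $Y$ be its set of feasible binary points, and let $p$ be a point of its relaxation with $F(p)\ge F^*$. We claim that

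$$\sum_{x\in Y}\exp\big((F(x)-F^*)/3\big)\ge1. \tag{11}$$

Put $V=\sum_jp_j(1-p_j)$ and round $p$ as in [21]. While two coordinates are fractional, make a mean-zero move within the cube that preserves their sum and makes one of them integral. Round a last fractional coordinate alone, again with mean zero. The result $y$ lies in $Y$. Each move has at most two nonzero entries, and the expected squared Euclidean lengths of the moves sum to $V$. So (2) gives $\mathbb EF(y)\ge F^*-V$.

Let $\tilde y$ be an independent copy of $y$, and put $\ell=\|y-\tilde y\|$. Then $\mathbb E\ell=2V$. As in swap rounding [8], match as many coordinates with $y_j>\tilde y_j$ as possible to coordinates with $y_j<\tilde y_j$. Treat each remaining differing coordinate as a group by itself.

Choosing $y$ or $\tilde y$ independently on each group gives the uniform distribution on at least $2^{\ell/2}$ points of $Y$. By (2) and concavity, their mean value is at least $\frac12(F(y)+F(\tilde y))-\ell/4$. By Jensen's inequality, the logarithm of the sum in (11) is at least

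$$\frac{\ell\ln2}{2}+\frac13\Big(\frac{F(y)+F(\tilde y)}2-\frac\ell4-F^*\Big).$$

The mean of this expression is at least $(\ln2-\frac12)V\ge0$, which proves (11).

Nodes at the same depth have disjoint sets $Y$. By (11), at most $Z_3$ nodes are branched on at each of the depths $0,\dots,N-1$. Lemma 1 with $q=1$ and $\rho=\phi h$ gives $\mathbb EZ_3\le\exp(12N\phi h)$. Each branching creates two nodes, and we may let $h$ decrease to $\sigma^2/\lambda$. □

## 5 Conclusion

For smooth concave utilities and bounded payoffs with independently perturbed means, expected utility can be maximized exactly over any knapsack constraint in expected time $2^{O(\kappa)}\,m\,\mathrm{poly}(N,\phi)$, with error probability at most $2^{-N}$. The number of scenarios affects only the cost of evaluating the objective. The exponential part depends only on $\kappa=N\phi\sigma^2/\lambda$, and it is necessary under the randomized gap exponential time hypothesis.

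The instances in [23] are generated differently from (A2), but their node counts show a similar pattern. They always rise when $\lambda$ falls, while doubling $m$ moves them in either direction.

The constants in Algorithm 3 are large, and we make no claim about its practical speed. Our bound for branch-and-bound covers only a cardinality constraint. It remains open whether branch-and-cut with knapsack-based inequalities attains the bound of Theorem 8 for arbitrary weights.
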